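# Limits of Distributed Radial Basis Function Approximation with Unevenly Stored Data on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Lin and Zhou proved that distributed weighted regularized least squares (DWRLS) attains the optimal rate for $N$ noisy spherical data on $m$ servers if every server holds quasi-uniform sites and $m\lesssim N^{(2\gamma-d)/(2\gamma+d)}$. This paper determines how far these hypotheses can be relaxed. For every placement of sites on servers, we bound the best error of DWRLS from below by a trimmed sum of reciprocal site counts. For Sobolev kernels of integer order, the bound is attained up to constants in the Sobolev norms strictly between $L^2$ and the native space. In $L^2$ it is attained up to a logarithm, which an example shows to be almost entirely necessary. We also find the error of the best balanced placement of every point set. It follows that the above restriction on $m$ is exactly the condition under which every set that gives the optimal batch rate can be distributed without loss.

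## 1. Introduction

Measurements on the sphere are seldom spread evenly. Satellites miss polar caps, ground stations follow the continents, and each data owner has its own gaps in coverage. When the data cannot be pooled, a common remedy is to fit them locally and average the fits. For identically distributed random samples, averaging retains the optimal rate as long as there are not too many servers [3, 4].

Feng, Lin and Zhou [1] treated deterministic sites on $\mathbb S^d$. Their algorithm, DWRLS, uses quadrature weights in each local least squares problem. For a native space of smoothness $\gamma>d/2$, they obtained the optimal rate when the $m$ servers hold quasi-uniform sets of comparable sizes and
$$m\lesssim N^{\frac{2\gamma-d}{2\gamma+d}},\tag{1}$$
where $N$ is the total number of data. Lin [2] extended the quadrature approach to weighted spectral filters. For univariate smoothing splines, Shang and Cheng [5] found the larger sharp threshold $N^{2\gamma/(2\gamma+1)}$, so (1) looks like an artifact of the proof. These results do not describe the error of DWRLS for arbitrary local sites.

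The purpose of this paper is to give such a description. It rests on three observations. First, the local bias operators are positive, so a server with no site in a cap contributes an error that the others cannot cancel. Second, this error is proportional to the server's share of the data. A small fraction of the servers may therefore be blind at each place and scale, and that fraction may consist of different servers at different places. Third, suitable weights let each server work at a resolution that varies over the sphere.

We make three contributions. Theorem 1 gives a geometric lower bound for the best error of DWRLS on an arbitrary placement, and a matching upper bound for Sobolev kernels of integer order. Theorem 2 shows that the cost of dividing a given set among $m$ servers is determined by its $m$-fold mesh norm. Theorem 3 shows that (1) is both sufficient and necessary once quasi-uniformity is replaced by the requirement that the batch algorithm attains the optimal rate.

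Section 2 introduces the algorithm. Section 3 states the results and compares them with earlier work. Section 4 develops the energy estimates, and Section 5 proves the theorems.

## 2. Distributed Weighted Regularized Least Squares on Arbitrary Sites

### 2.1 Spherical basis functions and Sobolev norms

Let $d\ge2$. Let $\omega$ be the surface measure on $\mathbb S^d$, and let $B(x,\rho)$ be the closed cap of geodesic radius $\rho$. Integrals are over $\mathbb S^d$ with respect to $\omega$ unless indicated otherwise. With $P_\ell$ the projection onto the spherical harmonics of degree $\ell$, put
$$\|f\|_\mu^2=\sum_{\ell\ge0}\big(1+\ell(\ell+d-1)\big)^\mu\|P_\ell f\|_{L^2}^2 .$$
For integers $\mu\ge0$, this is equivalent to $\sum_{i\le\mu}\int|\nabla^if|^2$.

Let $\phi$ be a spherical basis function with Fourier–Legendre coefficients $\hat\phi_\ell\sim(1+\ell)^{-2\gamma}$, where $\gamma>d/2$. Its native space $\mathcal N_\phi$ has the inner product $\langle f,g\rangle_\phi=\sum_\ell\hat\phi_\ell^{-1}\int P_\ell f\,P_\ell g$. As in [1], errors are measured in $\mathcal N_\psi$ with $\hat\psi_\ell=\hat\phi_\ell^{\,r}$. We take $0\le r<1$ and write
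$$t=r\gamma,\qquad \beta=(1-r)\gamma,\qquad \delta_N=N^{-1/(2\gamma+d)} .$$
Thus $\|\cdot\|_\phi\sim\|\cdot\|_\gamma$ and $\|\cdot\|_\psi\sim\|\cdot\|_t$. The optimal squared error in [1] is of order $\delta_N^{2\beta}$.

Some results use the Sobolev kernel of [1], under the following condition.

**(S)** $\gamma$ is an integer and $\hat\phi_\ell=(1+\ell(\ell+d-1))^{-\gamma}$.

Unless stated otherwise, the constants in $\lesssim$ and $\sim$ depend only on $d$, $\phi$ and $r$.

### 2.2 The algorithm and its best error

A *placement* is a family of disjoint, nonempty, finite sets $\Lambda_j=\{x_{i,j}\}_i\subset\mathbb S^d$, $1\le j\le m$. Put $\Lambda=\bigcup_j\Lambda_j$, $N=|\Lambda|$ and $a_j=|\Lambda_j|/N$. Server $j$ observes
$$y_{i,j}=f^*(x_{i,j})+\varepsilon_{i,j},$$
where the noise variables are independent, centred and bounded by $M>0$ in absolute value. Given weights $w_{i,j}\ge0$ and parameters $\lambda_j>0$, DWRLS is
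$$f_j=\arg\min_{f\in\mathcal N_\phi}\sum_iw_{i,j}\big(f(x_{i,j})-y_{i,j}\big)^2+\lambda_j\|f\|_\phi^2,\qquad \bar f=\sum_ja_jf_j .$$
Its best error on the placement is
$$\mathcal E=\inf_{w,\lambda}\ \sup_{\|f^*\|_\phi\le1}\ \sup_{\text{noise}}\ E\|\bar f-f^*\|_\psi^2 .$$

A set is $\tau$-*quasi-uniform* if its mesh norm is at most $\tau$ times half its minimal distance. A *positive rule of degree* $s$ is a quadrature rule with nonnegative weights that is exact for polynomials of degree at most $s$. We use two known facts. Part (a) is from [10, 11], in the form of [1, Lemma 1], and part (b) is from [12].

**Lemma 1.** (a) *There are $c,c_1>0$, depending on $d$ and $\tau$, such that a $\tau$-quasi-uniform set $X$ carries a positive rule of any degree $s\le c|X|^{1/d}$ with weights at most $c_1/|X|$.*

(b) *For a positive rule of degree $s\ge2$ and a polynomial $P$ of degree at most $s'$, where $s'\ge s$, there holds $\sum_iw_iP(x_i)^2\lesssim(s'/s)^d\|P\|_0^2$.*

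Put $\nu_{i,j}=w_{i,j}/\lambda_j$. Let $\nu_j$ be the measure with mass $\nu_{i,j}$ at $x_{i,j}$, and define
$$[f,g]_j=\langle f,g\rangle_\phi+\int fg\,d\nu_j .$$

**Lemma 2.** *There holds $f_j=\sum_iy_{i,j}u_{i,j}$, where $u_{i,j}$ and the bias operator $G_jf=f-\sum_if(x_{i,j})u_{i,j}$ satisfy*
$$[u_{i,j},v]_j=\nu_{i,j}v(x_{i,j}),\qquad [G_jf,v]_j=\langle f,v\rangle_\phi\qquad(v\in\mathcal N_\phi).\tag{2}$$
*In particular, $\langle G_jf,f\rangle_\phi=[G_jf,G_jf]_j\ge0$. With $G=\sum_ja_jG_j$, the worst-case error of $\bar f$ equals $\mathcal B^2+M^2\mathcal S$, where*
$$\mathcal B=\sup_{\|f\|_\phi\le1}\|Gf\|_\psi,\qquad \mathcal S=\sum_ja_j^2\sum_i\|u_{i,j}\|_\psi^2 .$$

*Proof.* The Euler equation $[f_j,v]_j=\sum_i\nu_{i,j}y_{i,j}v(x_{i,j})$ gives (2). The error formula follows from independence, and the supremum over the noise is attained by random signs $\pm M$. ∎

## 3. Main Results

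### 3.1 Approximation capability of DWRLS for a given placement

Let $n_j(x,\rho)=|\Lambda_j\cap B(x,\rho)|$. With the convention $1/0=\infty$, define
$$V(x,\rho,\theta)=\min\Big\{\sum_{j\notin J}\frac{a_j^2}{n_j(x,\rho)}:\ J\subset\{1,\dots,m\},\ \sum_{j\in J}a_j\le\theta\Big\}.$$
For unit noise, this is the variance of the combined local means on a cap, after servers of total share at most $\theta$ have been discarded. Put
$$\mathcal V(\alpha)=\sum_{k\ge0}2^{2kt}\int V\big(x,2^{-k},\alpha2^{k\beta}\big)\,d\omega(x),\qquad \mathcal F=\inf_{\alpha>0}\big\{\alpha^2+M^2\mathcal V(\alpha)\big\}.$$
The function $\mathcal V$ is nonincreasing. Terms with $\alpha2^{k\beta}\ge1$ vanish, so $\mathcal F\le1$.

**Theorem 1.** (a) *For every placement and every $M>0$, there holds $\mathcal E\gtrsim\mathcal F$.*

(b) *Under (S), for every placement and every $M>0$,*
$$\mathcal E\sim\mathcal F\quad\text{if }0<r<1,\qquad \mathcal E\lesssim\mathcal F\log(2/\mathcal F)\quad\text{if }r=0 .$$

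(c) *Under (S), for $r=0$ and every $M>0$, there is a sequence of placements with $\mathcal F\to0$ and*
$$\mathcal E\gtrsim\mathcal F\,\frac{\log(1/\mathcal F)}{\log\log(1/\mathcal F)} .$$

Under (S) and for $0<r<1$, the condition $\mathcal F\lesssim\delta_N^{2\beta}$ is therefore necessary and sufficient for the rate of [1, Theorem 2] in mean square.

Part (a) uses only linearity and $\langle G_jf,f\rangle_\phi\ge0$. It also applies to averages of kernel interpolants, and of the weighted Landweber, iterated Tikhonov and spectral cut-off estimators of [2]. Some restriction on the local method is unavoidable, since a server that knew all the sites could send its linear share of the batch estimator. The weights in part (b) depend on $M$ and on the site counts of all servers, but not on the outputs. We have not proved (b) without (S).

The closest results on arbitrary sites concern a single server. Krieg and Sonnleitner [7] characterize noise-free recovery by the distance function of the set. Integrated reciprocal masses of balls were introduced by Pathak, Ma and Wainwright [8] for covariate shift, and reweighted kernel ridge regression is analysed in [9]. For us, the case $m=1$ serves only as a baseline. The new features for $m>1$ are the trimming and the sum over scales. The qualified averaging of [6] discards whole blocks of data, whereas here the discarded servers change with place and scale. The following corollary shows the effect.

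**Corollary 1.** *Assume (S), $0<r<1$ and $m\le N^{2\gamma/(2\gamma+d)}$. Let $\Lambda_j=X_j\setminus B(z_j,\rho_0)$, where $\rho_0\le1$, $X_j$ is $\tau$-quasi-uniform and $|\Lambda_j|\sim|X_j|\sim N/m$. Let $\theta_0$ be the largest fraction of the gaps $B(z_j,\rho_0)$ that have a common point. Then, with constants depending also on $M$ and $\tau$,*
$$\mathcal E\sim\delta_N^{2\beta}+\theta_0^2\rho_0^{2\beta}.$$

A common gap preserves the optimal rate only if $\rho_0\lesssim\delta_N$. If the centres are quasi-uniform and $m\ge\rho_0^{-d}$, then $\theta_0\sim\rho_0^d$, and gaps of the polynomially larger radius $\delta_N^{\beta/(\beta+d)}$ are harmless. In that case every single server has a bias of larger order than the optimal error. The error decomposition of [1], which bounds the local biases separately, cannot give this result.

### 3.2 The largest number of local servers

Call a placement *balanced* if the sizes $|\Lambda_j|$ differ by at most one. For $1\le m\le N$, let $\mathcal E_m(\Lambda)$ be the minimum of $\mathcal E$ over the balanced placements of $\Lambda$ on $m$ servers. Thus $\mathcal E_1(\Lambda)$ is the best error of the batch algorithm. Define the *$m$-fold mesh norm* by
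$$h_{\Lambda,m}=\min\{\rho:\ |\Lambda\cap B(x,\rho)|\ge m\text{ for all }x\in\mathbb S^d\}.$$
The next two theorems do not need (S), and they include $r=0$.

**Theorem 2.** *For every finite set $\Lambda$, every $1\le m\le|\Lambda|$ and every $M>0$,*
$$\mathcal E_m(\Lambda)\sim\mathcal E_1(\Lambda)+h_{\Lambda,m}^{2\beta}.$$
*The upper bound is attained with positive quadrature rules of a common degree, each computed from the local sites.*

**Theorem 3.** *Fix $M>0$ and a sufficiently large $A$. Call a set $\Lambda$ of $N$ points admissible if $\mathcal E_1(\Lambda)\le A\delta_N^{2\beta}$. For all large $N$ and all $1\le m\le N$,*
$$\sup_{\Lambda\ \mathrm{admissible}}\mathcal E_m(\Lambda)\ \sim\ N^{-\frac{2(1-r)\gamma}{2\gamma+d}}+\Big(\frac mN\Big)^{\frac{(1-r)\gamma}{d}},$$
*with constants depending also on $M$ and $A$. In particular, every admissible set can be distributed with the optimal rate if and only if (1) holds.*

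For quasi-uniform sets, $h_{\Lambda,m}\sim(m/N)^{1/d}$. Theorem 2 then gives the threshold $N^{2\gamma/(2\gamma+d)}$, in agreement with [5]. So in [1] one can raise the number of servers, or one can drop quasi-uniformity and choose the placement suitably. By Theorem 3, one cannot do both. The obstruction is a single thinly sampled cap, and no balanced placement, choice of weights or choice of parameters overcomes it.

## 4. Energy Approach Based on Local Scales

Fix a smooth function $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $0<\rho\le1$, put $b_{x,\rho}(y)=\eta(\operatorname{dist}(x,y)/\rho)$. By the Funk–Hecke formula, $\int b_{x,\rho}Y=\hat b_\rho(\ell)Y(x)$ for harmonics $Y$ of degree $\ell$. For fixed $\mu\ge0$ and integers $i,p\ge0$,
$$|\nabla^ib_{x,\rho}|\lesssim\rho^{-i},\qquad \|b_{x,\rho}\|_\mu\sim\rho^{d/2-\mu},\qquad |\hat b_\rho(\ell)|\lesssim\rho^d(1+\ell\rho)^{-2p}.\tag{3}$$
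The upper bounds on the norms follow from the derivative bounds and interpolation. The lower bounds are direct for $\mu=0,1$ and extend by log-convexity in $\mu$. The last estimate follows from $\|\Delta^pb_{x,\rho}\|_{L^1}\lesssim\rho^{d-2p}$.

For $k\ge0$, let $\mathcal P_k$ be a Voronoi partition generated by a maximal $2^{-k-1}$-separated set. Each cell has diameter at most $2^{-k}$ and contains an open cap of radius $2^{-k-2}$. We call $k$ the *level* of the cell.

Under (S), for a positive function or constant $\sigma\le1$, write
$$|z|_\sigma^2=\sum_{i=0}^\gamma\sigma^{2(i-\gamma)}|\nabla^iz|^2 .$$
For a cap $B$ of radius $\rho\le1$ and for $0\le\mu\le\gamma$, the scaled Sobolev embedding and interpolation give
$$\sup_Bz^2\lesssim\rho^{2\gamma-d}\int_B|z|_\rho^2,\tag{4}$$
$$\rho^{2(\mu-\gamma)}\|z\|_\mu^2\lesssim\int|z|_\rho^2\lesssim\|z\|_\phi^2+\rho^{-2\gamma}\|z\|_0^2 .\tag{5}$$

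### 4.1 Consequences of a small bias

A small global bias forces most servers to respond to each bump, and each response costs variance.

**Proposition 1.** *There is a constant $C$ such that $\mathcal V(C\mathcal B)\lesssim\mathcal S$ for all weights and parameters.*

*Proof.* Let $b=b_{x,\rho}$. By (3),
$$\sum_ja_j\langle G_jb,b\rangle_\phi\lesssim\|Gb\|_t\|b\|_{2\gamma-t}\lesssim\mathcal B\rho^{-\beta}\|b\|_\phi^2 .$$
The summands are nonnegative. Hence the set $J=\{j:\langle G_jb,b\rangle_\phi>\frac12\|b\|_\phi^2\}$ has total share at most $C\mathcal B\rho^{-\beta}$. For $j\notin J$,
$$\tfrac12\|b\|_\phi^2\le\sum_ib(x_{i,j})\langle u_{i,j},b\rangle_\phi\le n_j(x,\rho)^{1/2}\Big(\sum_i\langle u_{i,j},b\rangle_\phi^2\Big)^{1/2}.$$
Therefore
$$V(x,\rho,C\mathcal B\rho^{-\beta})\lesssim\rho^{4\gamma-2d}\sum_ja_j^2\sum_i\langle u_{i,j},b_{x,\rho}\rangle_\phi^2 .\tag{6}$$

For any $u\in\mathcal N_\phi$, we have $\langle u,b_{x,\rho}\rangle_\phi=\sum_\ell\hat\phi_\ell^{-1}\hat b_\rho(\ell)P_\ell u(x)$. Parseval's identity and (3) with $p>\gamma$ yield
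$$\begin{aligned}
&\sum_{k\ge0}2^{k(2t-4\gamma+2d)}\int\langle u,b_{x,2^{-k}}\rangle_\phi^2\,d\omega(x)\\
&\qquad\lesssim\sum_\ell(1+\ell)^{2t}\|P_\ell u\|_0^2\sum_{k\ge0}\frac{((1+\ell)2^{-k})^{4\gamma-2t}}{(1+\ell2^{-k})^{4p}}\lesssim\|u\|_t^2 .
\end{aligned}$$
Applying this to each $u_{i,j}$ in (6) completes the proof. ∎

The next estimate is used only for Theorem 1(c).

**Proposition 2.** *Assume (S) and $r=0$. For all weights and parameters, and all smooth $f$,*
$$\|G_jf\|_0\lesssim(\mathcal B/a_j)^2\|f\|_{2\gamma}.$$

*Proof.* Let $z\ne0$, and define $\rho\in(0,1]$ by $[z,z]_j=\rho^{-2\gamma}\|z\|_0^2$. We show that $\rho^\gamma\lesssim\mathcal B/a_j$. By Leibniz's rule, (5) and Fubini's theorem,
$$\int[b_{x,\rho}z,b_{x,\rho}z]_j\,d\omega(x)\lesssim\rho^{d-2\gamma}\|z\|_0^2\lesssim\rho^{-2\gamma}\int\|b_{x,\rho}z\|_0^2\,d\omega(x).$$
So some $v=b_{x,\rho}z\neq0$ satisfies $[v,v]_j\lesssim\rho^{-2\gamma}\|v\|_0^2$.

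By the addition formula, the part of $v$ with $1+\ell<c/\rho$ has squared $L^2$ norm $\lesssim(c/\rho)^d\|v\|_{L^1}^2\lesssim c^d\|v\|_0^2$. The part with $1+\ell>1/(c\rho)$ has squared norm $\lesssim(c\rho)^{2\gamma}\|v\|_\phi^2\lesssim c^{2\gamma}\|v\|_0^2$. For a small fixed $c$, the remaining part $g$ satisfies
$$\|g\|_\phi^2\sim\rho^{-2\gamma}\|v\|_0^2\gtrsim[v,v]_j,\qquad\|g\|_{2\gamma}\lesssim\rho^{-\gamma}\|g\|_\phi .$$
By (2), $\|g\|_\phi^4=[G_jg,v]_j^2\le\langle G_jg,g\rangle_\phi[v,v]_j$. Positivity of the other bias operators now gives
$$a_j\|g\|_\phi^2\lesssim\langle Gg,g\rangle_\phi\le\|Gg\|_0\|g\|_{2\gamma}\lesssim\mathcal B\rho^{-\gamma}\|g\|_\phi^2 .$$

Thus $\|z\|_0^2\lesssim(\mathcal B/a_j)^2[z,z]_j$ for all $z$. For $z=G_jf$ we also have $[z,z]_j=\langle f,z\rangle_\phi\le\|f\|_{2\gamma}\|z\|_0$, and the assertion follows. ∎

### 4.2 Weights at a fixed scale

This subsection follows the quadrature approach of [1, 2]. The control of the noise by $\sum_iw_{i,j}^2$ is as in [2].

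**Proposition 3.** *Let $k$ be at least a suitable constant $k_0$, and suppose that $\Lambda_j$ meets every cell of $\mathcal P_k$. Then $\Lambda_j$ carries a positive rule of degree $s=\lfloor c2^k\rfloor$ such that, with $\lambda_j=s^{-2\gamma}$,*
$$\|G_jf\|_\psi\lesssim2^{-k\beta}\|f\|_\phi,\qquad\sum_i\|u_{i,j}\|_\psi^2\lesssim2^{k(2t-d)}\sum_{R\in\mathcal P_k}\frac1{|\Lambda_j\cap R|}.$$

*Proof.* Select one site from each cell. A maximal $2^{-k}$-separated subset of the selected sites is $4$-quasi-uniform and has $\sim2^{kd}$ points. Lemma 1(a) gives it a positive rule of degree $s$ with weights $\lesssim2^{-kd}$. Averaging over all selections gives a rule with $w_{i,j}\lesssim2^{-kd}/|\Lambda_j\cap R|$ for $x_{i,j}\in R$.

Let $\|\cdot\|_w$ be the weighted $\ell^2$ seminorm of this rule. On the part of $z$ of degree at most $s/2$, it equals $\|\cdot\|_0$. By Lemma 1(b), the part with degrees in $(2^{q-1}s,2^qs]$, $q\ge0$, has seminorm $\lesssim2^{q(d/2-\gamma)}s^{-\gamma}\|z\|_\phi$. Summing over $q$ gives
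$$\|z\|_0^2+s^{-2\gamma}\|z\|_\phi^2\lesssim\|z\|_w^2+s^{-2\gamma}\|z\|_\phi^2=s^{-2\gamma}[z,z]_j .$$
By interpolation and the addition formula,
$$\|z\|_\psi^2\lesssim s^{-2\beta}[z,z]_j,\qquad\|z\|_\infty^2\lesssim s^{d-2\gamma}[z,z]_j .$$
From (2) we get $[G_jf,G_jf]_j\le\|f\|_\phi^2$ and $[u_{i,j},u_{i,j}]_j\lesssim s^{2\gamma+d}w_{i,j}^2$. Both assertions follow. ∎

### 4.3 Weights at a variable scale

Assume (S). We replace the mesh norm by a slowly varying majorant of the local spacing, an idea used for kernel approximation by DeVore and Ron [14]. We then apply Agmon's method of weighted energy estimates [13].

Fix $0<\alpha\le1$ with $\mathcal V(\alpha)<\infty$. Let $K\ge0$ be the least integer with $\alpha2^{K\beta}\ge1$. For $k\le K$ and $R\in\mathcal P_k$, choose $x_R\in R$ minimizing $V(\cdot,2^{-k},\alpha2^{k\beta})$ on $R$. Let $J_R$ be a discarded set that attains this value. At level $K$, it contains all servers. Put $B_R=B(x_R,2^{-k})$ and $n_{j,R}=|\Lambda_j\cap B_R|$. Then
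$$\sum_{k\le K}\sum_{R\in\mathcal P_k}2^{k(2t-d)}\sum_{j\notin J_R}\frac{a_j^2}{n_{j,R}}\lesssim\mathcal V(\alpha).\tag{7}$$

For a small $\kappa\le1/8$, to be fixed below, define
$$g_j(x)=\max\{2^{-k}-\kappa\operatorname{dist}(x,R):\ k\le K,\ R\in\mathcal P_k,\ j\in J_R\}.$$
This function is $\kappa$-Lipschitz, with values in $[2^{-K},1]$. Smooth it by
$$\sigma_j(x)=\frac{\int g_j(y)^{1-d}\,b_{y,g_j(y)}(x)\,d\omega(y)}{\int g_j(y)^{-d}\,b_{y,g_j(y)}(x)\,d\omega(y)} .$$
The denominator is $\sim1$, and its derivatives of order $i$ are $O(g_j^{-i})$. At a point $x_0$, only those $y$ with $|g_j(y)-g_j(x_0)|\le\kappa g_j(y)$ contribute. Differentiating $\sigma_j-g_j(x_0)$ at $x_0$ therefore gives, uniformly in $\kappa$,
$$\sigma_j\sim g_j,\qquad2^{-K}\le\sigma_j\le1,\qquad|\nabla^i\sigma_j|\lesssim\kappa\,\sigma_j^{1-i}\quad(1\le i\le2\gamma).\tag{8}$$

If $g_j(x)\ge\rho$, then $j\in J_R$ for a cell $R$ of some level $k$ with $2^{-k}\ge\rho$ and $\operatorname{dist}(x,R)\le2^{-k}/\kappa$. There are $O(\kappa^{-d})$ such cells at each level, and each $J_R$ has share at most $\alpha2^{k\beta}$. Summing over the levels, we obtain
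$$\sum_{j:\ \sigma_j(x)\ge\rho}a_j\lesssim\kappa^{-d}\alpha\rho^{-\beta}\qquad(x\in\mathbb S^d,\ \rho>0).\tag{9}$$

Let $\mathcal G_j$ consist of the cells $R\in\mathcal P_k$, $k\ge0$, that contain a point where $2^{-k-1}\le g_j<2^{-k}$. Such a cell has $k<K$ and $j\notin J_R$, so $n_{j,R}\ge1$. On $B_R$ we have $2^{-k-2}\le g_j\le2^{-k+1}$. Hence the caps $B_R$ with $R\in\mathcal G_j$ have bounded overlap. Take $\lambda_j=1$ and
$$w_{i,j}=\nu_{i,j}=\sum_{R\in\mathcal G_j:\ x_{i,j}\in B_R}\frac{2^{k(2\gamma-d)}}{n_{j,R}},\tag{10}$$
where $k$ is the level of $R$. The following sampling inequality is proved in the Appendix.

**Lemma 3.** *For all sufficiently small $\kappa$, there holds $\int|z|_{\sigma_j}^2\le C[z,z]_j$ on $\mathcal N_\phi$, with $C$ independent of $\kappa$.*

**Proposition 4.** *One can fix $\kappa=\kappa(d,\gamma)$ so that, for $|p|\le2\gamma$ and $e\in\mathcal N_\phi$,*
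$$\int\sigma_j^{2p}|e|_{\sigma_j}^2\lesssim[e,\sigma_j^{2p}e]_j .$$

*Proof.* Omit the index $j$. Under (S), $\langle u,v\rangle_\phi=\int\mathcal Du\cdot\mathcal Dv$ for a differential operator $\mathcal D$ of order $\gamma$. For even $\gamma$, take $\mathcal D=(1-\Delta)^{\gamma/2}$. For odd $\gamma$, take $(1-\Delta)^{(\gamma-1)/2}$ together with its gradient.

Put $z=\sigma^pe$. By (8) and Leibniz's rule,
$$\mathcal D(\sigma^{\pm p}z)=\sigma^{\pm p}\big(\mathcal Dz+O(\kappa|z|_\sigma)\big),\qquad|\mathcal Dz|\lesssim|z|_\sigma,\qquad\sigma^p|e|_\sigma\lesssim|z|_\sigma .$$
The factors $\sigma^{\pm p}$ cancel in the integral against $\nu$. Consequently,
$$[e,\sigma^{2p}e]=[\sigma^{-p}z,\sigma^pz]\ge[z,z]-C\kappa\int|z|_\sigma^2 .$$
For small $\kappa$, Lemma 3 absorbs the last term. ∎

## 5. Proofs

### 5.1 Proofs of Theorem 1 and Corollary 1

The next two lemmas concern the weights (10). For $k\ge0$, put
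$$\chi_{j,k}=\eta(2^{k-1}\sigma_j)-\eta(2^k\sigma_j).$$
These functions sum to one over $k$. Each is supported where $2^{-k-1}\le\sigma_j\le2^{1-k}$, and $|\chi_{j,k}z|_{2^{-k}}\lesssim|z|_{\sigma_j}$ there.

**Lemma 4.** *There holds $\mathcal S\lesssim\mathcal V(\alpha)$.*

*Proof.* Fix a site with $\nu_{i,j}>0$. Write $u=u_{i,j}$, $h=\sigma_j(x_{i,j})$ and $U_p^2=\int\sigma_j^{2p}|u|_{\sigma_j}^2$. Apply Proposition 4, then (2), and then (4) on a cap $B_R$, $R\in\mathcal G_j$, that contains the site. This gives
$$U_p^2\lesssim\nu_{i,j}h^{2p}|u(x_{i,j})|\lesssim\nu_{i,j}h^{p+\gamma-d/2}U_p .$$
By (5),
$$\|\chi_{j,k}u\|_t\lesssim2^{k(p-\beta)}U_p\lesssim(2^kh)^{p-\beta}\,\nu_{i,j}h^{\beta+\gamma-d/2}.$$
Take $p=\beta+1$ if $2^kh\le1$, and $p=\beta-1$ otherwise. Summing over $k$ gives $\|u\|_t\lesssim\nu_{i,j}h^{\beta+\gamma-d/2}$. By (10) and bounded overlap,
$$\sum_i\|u_{i,j}\|_t^2\lesssim\sum_{R\in\mathcal G_j}\frac{2^{k(2t-d)}}{n_{j,R}} .$$
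Multiply by $a_j^2$, sum over $j$ and use (7). ∎

**Lemma 5.** *There holds $\mathcal B^2\lesssim\alpha^2$ if $r>0$, and $\mathcal B^2\lesssim\alpha^2\log(2/\alpha)$ if $r=0$.*

*Proof.* First let $f$ contain only degrees with $2^q\le1+\ell<2^{q+1}$. Put $\rho=2^{-q}$ and $F=\sum_{i\le2\gamma}\rho^{i-\gamma}|\nabla^if|$, so that $\|F\|_0\lesssim\|f\|_\phi$. Write
$$G_jf=\xi_jf+e_j,\qquad\xi_j=1-\eta(\sigma_j/\rho).$$
The function $\xi_j$ is supported where $\sigma_j\ge\rho/2$, and $|\nabla^i\xi_j|\lesssim\rho^{-i}$.

*Step 1: one server.* By (2),
$$[e_j,v]_j=\int v\,(1-\Delta)^\gamma\big((1-\xi_j)f\big)\,d\omega-\int\xi_jfv\,d\nu_j .$$
Take $v=\sigma_j^{2p}e_j$. The first integral is bounded by a constant times
$$\int_{\{\sigma_j\le\rho\}}\sigma_j^{2p}(\sigma_j/\rho)^\gamma F\,|e_j|_{\sigma_j}.$$

In the second integral, a cell $R\in\mathcal G_j$ of level $k$ carries the mass $2^{k(2\gamma-d)}$, and it contributes only if $2^{-k}\gtrsim\rho$. Apply (4) to $e_j$ on $B_R$, and to $f$ on the subcaps of $B_R$ of radius $\min(\rho,2^{-k})\sim\rho$. The contribution of $R$ is at most a constant times
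$$2^{-2kp}(2^k\rho)^{\gamma-d/2}\Big(\int_{B_R}F^2\Big)^{1/2}\Big(\int_{B_R}|e_j|_{\sigma_j}^2\Big)^{1/2}.$$
Since $\gamma$ is an integer, $\gamma-d/2\ge1/2$. Proposition 4, bounded overlap and the Cauchy–Schwarz inequality give
$$\int\sigma_j^{2p}|e_j|_{\sigma_j}^2\lesssim\int\sigma_j^{2p}\min\Big(\frac{\sigma_j}{\rho},\frac{\rho}{\sigma_j}\Big)F^2 .\tag{11}$$

*Step 2: the average.* We use (9) twice. Take $2p=\beta\pm\frac12$, and group the servers by the dyadic size of $\sigma_j(x)$. At every point, (9) gives
$$\sum_ja_j\sigma_j^{\beta\pm1/2}\min\Big(\frac{\sigma_j}{\rho},\frac{\rho}{\sigma_j}\Big)\lesssim\alpha\sum_k2^{\mp k/2}2^{-|k-q|}\lesssim\alpha2^{\mp q/2}.\tag{12}$$
Let $E_k=\sum_ja_j\chi_{j,k}e_j$. By the Cauchy–Schwarz inequality in $j$ and (9) again,
$$|E_k|_{2^{-k}}^2\lesssim\alpha2^{k\beta}\cdot2^{k(\beta\pm1/2)}\sum_ja_j\sigma_j^{\beta\pm1/2}|e_j|_{\sigma_j}^2 .$$
Integrate, insert (11) and (12), and choose the better sign. By (5),
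$$\|E_k\|_\mu\lesssim\alpha2^{k(\mu-t)}2^{-|k-q|/4}\|f\|_\phi\qquad(0\le\mu\le\gamma).\tag{13}$$

The function $\xi=\sum_ja_j\xi_j$ satisfies $|\nabla^i\xi|\lesssim\rho^{-i}\min(1,\alpha\rho^{-\beta})$ by (9). Hence
$$\|\xi f\|_\mu\lesssim\rho^{\gamma-\mu}\min(1,\alpha\rho^{-\beta})\|f\|_\phi .\tag{14}$$
Since $Gf=\xi f+\sum_kE_k$, we conclude that
$$\|Gf\|_\mu\lesssim\alpha2^{q(\mu-t)}\|f\|_\phi\qquad\big(0\le\mu\le\gamma,\ |\mu-t|\le\tfrac18\big).\tag{15}$$

*Step 3: all frequencies.* Decompose a general $f$ into its dyadic blocks $f^{(q)}$, which are orthogonal in $\mathcal N_\phi$. If $t>0$, put $t_0=\min(t,\beta,1/8)$. For $q\le q'$, (15) gives
$$\begin{aligned}|\langle Gf^{(q)},Gf^{(q')}\rangle_t|&\le\|Gf^{(q)}\|_{t+t_0}\|Gf^{(q')}\|_{t-t_0}\\&\lesssim\alpha^22^{-t_0(q'-q)}\|f^{(q)}\|_\phi\|f^{(q')}\|_\phi .\end{aligned}$$
Summation gives $\mathcal B\lesssim\alpha$.

If $t=0$, use (15) with $\mu=0$ for $q\le K$. For $q>K$, note that $2^{-K\gamma}\le\alpha$ and that $E_k=0$ for $k>K+1$. Then (13) and (14) give $\|Gf^{(q)}\|_0\lesssim\alpha2^{-(q-K)/4}\|f^{(q)}\|_\phi$. By the Cauchy–Schwarz inequality, $\mathcal B^2\lesssim(K+1)\alpha^2$. ∎

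*Proof of Theorem 1.* (a) By Proposition 1,
$$\mathcal F\le C^2\mathcal B^2+M^2\mathcal V(C\mathcal B)\lesssim\mathcal B^2+M^2\mathcal S$$
for all weights and parameters. Now apply Lemma 2.

(b) Take $\alpha=\min(1,\sqrt{2\mathcal F})$. By monotonicity, $M^2\mathcal V(\alpha)\le2\mathcal F$. Lemmas 4 and 5 give the upper bounds.

(c) Let $m\ge2$, $\rho_j=m^{-j}$ and $\alpha=\rho_m^\gamma$. Choose maximal $\rho_j$-separated sets $X_j$ with $X_1\subset\dots\subset X_m$. Let $\Lambda_j$ consist of one cluster of sites within distance $\rho_m/8$ of each point of $X_j$. Choose the cluster sizes so that $a_j\sim\alpha\rho_j^{-\gamma}$. All clusters can be made arbitrarily large while these shares are kept.

At radius $\rho$, discard the servers with $\rho_j>\rho/2$. Their share is $\lesssim\alpha\rho^{-\gamma}$, and every other server has a whole cluster in each cap of radius $\rho$. For large clusters, $M^2\mathcal V(C\alpha)\le\alpha^2$. Hence $\mathcal F\lesssim\alpha^2$.

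Now take any weights and parameters, and put
$$v_k=\rho_k^\gamma\Big(1-\sum_{x\in X_k}b_{x,\rho_k/4}\Big),\qquad1\le k\le m .$$
Then $v_k\ge0$, $\int v_k\gtrsim\rho_k^\gamma$, $\|v_k\|_0\lesssim\rho_k^\gamma$ and $\|v_k\|_{2\gamma}\lesssim\rho_k^{-\gamma}$. For $j\le k$, the function $v_k$ vanishes on $\Lambda_j$, so $G_jv_k=v_k$. For $j>k$, we use Proposition 2. Together these give
$$\int Gv_k\ge ca_k\rho_k^\gamma-C\mathcal B^2\rho_k^{-\gamma}\sum_{j>k}a_j^{-1}\ge c'\alpha-\frac{C'\mathcal B^2}{m\alpha}.$$
For $k\le k'$, we have $|\langle v_k,v_{k'}\rangle_\phi|\le\|v_k\|_{2\gamma}\|v_{k'}\|_0\lesssim m^{-\gamma(k'-k)}$. Hence $\|\sum_kv_k\|_\phi\lesssim\sqrt m$. Summing the last display over $k$ yields
$$m\alpha\lesssim\mathcal B^2/\alpha+\mathcal B\sqrt m,$$
and so $\mathcal B^2\gtrsim m\alpha^2$. Finally, $\log(1/\alpha)=\gamma m\log m$, and $x\log(1/x)/\log\log(1/x)$ is increasing for small $x$. This proves (c). ∎

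For the remaining proofs, put $n(x,\rho)=\sum_jn_j(x,\rho)$ and
$$I(\rho)=\int\frac{d\omega(x)}{n(x,\rho)},\qquad\mathcal F_0=\min\Big(1,\ \inf_{0<\rho\le1}\big\{\rho^{2\beta}+M^2\rho^{-2t}I(\rho)\big\}\Big).$$
By the Cauchy–Schwarz inequality, $V(x,\rho,\theta)\ge1/(4n(x,\rho))$ for $\theta\le1/2$. For $\alpha\le1/2$, keep in $\mathcal V(\alpha)$ only the largest level $k$ with $\alpha2^{k\beta}\le1/2$. This shows that
$$\mathcal F\gtrsim\mathcal F_0 .\tag{16}$$
Moreover, $\int n(\cdot,\rho)\lesssim N\rho^d$, so $I(\rho)\gtrsim1/(N\rho^d)$. With a constant depending on $M$, it follows that
$$\mathcal F_0\gtrsim\delta_N^{2\beta}.\tag{17}$$

*Proof of Corollary 1.* Take $\alpha=C(\delta_N^\beta+\theta_0\rho_0^\beta)$ with $C$ large. Only the levels with $2^{-k}>\alpha^{1/\beta}$ contribute to $\mathcal V(\alpha)$. These radii are large multiples of the mesh norms of the $X_j$.

If $2^{-k}\le4\rho_0$, discard the servers with $z_j\in B(x,5\rho_0)$. Their share is $\lesssim\theta_0$, and hence at most $\alpha2^{k\beta}$. If $2^{-k}>4\rho_0$, discard none. In both cases the remaining servers have $n_j(x,2^{-k})\gtrsim2^{-kd}N/m$. Therefore $\mathcal V(\alpha)\lesssim\delta_N^{-2t-d}/N=\delta_N^{2\beta}$.

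Conversely, some cap of radius $\rho_0/3$ contains $\gtrsim\theta_0m$ centres $z_j$. For $x$ in this cap and $\rho_0/6<2^{-k}\le\rho_0/3$, the corresponding servers have $n_j(x,2^{-k})=0$. So $\mathcal V(\alpha)<\infty$ forces $\alpha\gtrsim\theta_0\rho_0^\beta$. Combine these bounds with (16), (17) and Theorem 1. ∎

### 5.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $h=h_{\Lambda,m}$. We prove that
$$\mathcal E_m(\Lambda)\sim\mathcal F_0+h^{2\beta}.\tag{18}$$
The theorem follows by comparison with the case $m=1$, because $h_{\Lambda,1}\le h$.

For the lower bound, take any balanced placement, so that $a_j\le2/m$. Some cap of radius $h/2$ contains fewer than $m$ sites. It contains four disjoint caps of radius $h/10$, one of which has fewer than $m/4$ sites. The servers with no site in that cap have total share greater than $1/2$.

Choose $k$ with $h/40<2^{-k}\le h/20$. On the concentric cap of radius $h/20$, we have $V(\cdot,2^{-k},1/2)=\infty$. Hence $\mathcal V(\alpha)<\infty$ implies $\alpha\gtrsim h^\beta$. Together with (16) and Theorem 1(a), this gives the lower bound in (18).

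For the upper bound, letting $\lambda_j\to\infty$ shows that $\mathcal E_m\lesssim1$. We may therefore assume that the right side of (18) is smaller than a fixed constant. Choose $\rho$ with $\rho^{2\beta}+M^2\rho^{-2t}I(\rho)\le2\mathcal F_0$, and then $k\ge k_0$ with
$$16\max(\rho,h)\le2^{-k}<32\max(\rho,h).$$
Every $R\in\mathcal P_k$ contains at least $m$ sites. Also, $B(x,\rho)\subset R$ for all $x$ in a cap of radius $2^{-k-3}$. Hence
$$\sum_{R\in\mathcal P_k}\frac{2^{-kd}}{|\Lambda\cap R|}\lesssim I(\rho).$$
List the sites cell by cell and deal them cyclically to the servers. This placement is balanced, and $|\Lambda_j\cap R|\ge|\Lambda\cap R|/(2m)$. Since $\sum_ja_j^2\le2/m$, Proposition 3 gives
$$\mathcal B^2+M^2\mathcal S\lesssim2^{-2k\beta}+M^22^{2kt}I(\rho)\lesssim h^{2\beta}+\mathcal F_0 .\qquad∎$$

*Proof of Theorem 3.* Let $\Lambda$ be admissible. By (18) with $m=1$, there is $\rho\lesssim\delta_N$ with $I(\rho)\lesssim\rho^{2t}\delta_N^{2\beta}\lesssim\delta_N^{2\gamma}$. Suppose that $h=h_{\Lambda,m}>4\rho$. Take a cap of radius $h/2$ with fewer than $m$ sites, and let $B'$ be the concentric cap of radius $h/4$. Then
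$$h^{2d}\lesssim\int_{B'}n(\cdot,\rho)\int_{B'}\frac1{n(\cdot,\rho)}\lesssim m\rho^dI(\rho)\lesssim\frac mN .$$
In every case, therefore, $h\lesssim\delta_N+(m/N)^{1/(2d)}$. Theorem 2 gives the upper bound.

For the lower bound, let $B$ be a cap of radius $\rho_0=(m/N)^{1/(2d)}$. Take quasi-uniform sets $X$ and $Y$ with $\lfloor N/3\rfloor$ and $\lfloor cN\rho_0^d\rfloor$ points, where $c=c(d)\le1/3$ is small. The mean of $|Y\cap B|$ over all rotations of $Y$ is $\lesssim cN\rho_0^{2d}=cm$. We may thus assume that $|Y\cap B|\le m/2$ and $Y\cap X=\emptyset$.

Let $\Lambda$ consist of $X\setminus B$, of $Y$, and of enough further points outside $B$ to make $|\Lambda|=N$. Then $h_{\Lambda,m}\ge\rho_0$. By (17) and (18),
$$\mathcal E_m(\Lambda)\gtrsim\delta_N^{2\beta}+(m/N)^{\beta/d}.$$

It remains to check that $\Lambda$ is admissible. Since $N\rho_0^d\ge\sqrt N$ and $2\gamma>d$, the mesh norm of $Y$ is $O(N^{-1/(2d)})=o(\delta_N)$. Hence $n(x,\delta_N)\gtrsim N\rho_0^d\delta_N^d$ everywhere. For $x\notin B$, the set $B(x,\delta_N)\setminus B$ contains a cap of radius $\delta_N/2$, so $n(x,\delta_N)\gtrsim N\delta_N^d$. Therefore
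$$I(\delta_N)\lesssim\frac{\rho_0^d}{N\rho_0^d\delta_N^d}+\frac1{N\delta_N^d}\lesssim\delta_N^{2\gamma}.$$
Since also $h_{\Lambda,1}\le\delta_N$, (18) gives $\mathcal E_1(\Lambda)\lesssim\delta_N^{2\beta}$. ∎

**Remark.** The same example limits arbitrary local algorithms, including nonlinear ones, if no server knows the sites of the others. Include in $\Lambda$ a second set $Y'$ with the properties of $Y$. Take any balanced placement in which no server holds two sites of $B$. Form two more placements by moving the sites of $Y\cap B$, or those of $Y'\cap B$, out of $B$. All three sets are admissible.

Let $f$ be the bump on $B$ normalized by $\|f\|_\phi=1$, and let the noise be zero. Consider half the difference between the averaged outputs for the targets $f$ and $-f$. Only servers with a site in $B$ contribute to it. In the three placements it therefore equals $g+g'$, $g'$ and $g$, for two fixed functions $g,g'$. Since
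$$f=(f-g)+(f-g')-(f-g-g'),$$
one of the placements has squared error at least $\|f\|_\psi^2/9\gtrsim(m/N)^{\beta/d}$.

## Appendix: Proof of Lemma 3

We start from a local estimate of the standard norming-set type [15, 16]. There is $c_0\in(0,1/2)$, depending on $d$ and $\gamma$, with the following property. Let $B=B(x,\rho)$ with $\rho\le1$. Suppose that a finite set $Z\subset B$ has a point within $c_0\rho$ of every point of $B(x,\rho/2)$. Then
$$\int_B|z|_\rho^2\lesssim\int_B|z|_1^2+\rho^{d-2\gamma}\max_Zz^2 .\tag{19}$$
To see this, work in normal coordinates at $x$. The Bramble–Hilbert lemma and (4) give a polynomial $P$ of degree less than $\gamma$ with
$$\rho^{d-2\gamma}\sup_B|z-P|^2+\int_B|z-P|_\rho^2\lesssim\int_B|z|_1^2 .$$
By scaling and the equivalence of norms on polynomials,
$$\sup_B|P|\lesssim\sup_{B(x,\rho/2)}|P|\lesssim\max_Z|P|+c_0\sup_B|P| .$$
For small $c_0$, the last term is absorbed. Since $\int_B|P|_\rho^2\lesssim\rho^{d-2\gamma}\sup_BP^2$, estimate (19) follows.

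Now omit the index $j$. Put $L=8/c_0$ and let $\kappa\le1/(2L)$. Fix $x$ and set $\rho=Lg(x)$. On $B=B(x,\rho)$, the function $g$ lies between $g(x)/2$ and $3g(x)/2$.

Suppose that $\rho\le1$. Each $y\in B(x,\rho/2)$ lies in a cell $R\in\mathcal G$ whose level satisfies $g(y)<2^{-k}\le2g(y)$. For this cell, $B_R\subset B(y,c_0\rho)\subset B$. From each such $B_R$, choose a site of $\Lambda_j$ that minimizes $|z|$, and let $Z$ be the set of chosen sites. By (10), $\rho^{d-2\gamma}\max_Zz^2\lesssim\int_Bz^2\,d\nu$. Thus (19) yields
$$\int_{B(x,g(x))}|z|_\sigma^2\,d\omega\lesssim\int_{B(x,Lg(x))}\big(|z|_1^2\,d\omega+z^2\,d\nu\big).$$
If $\rho>1$, the same inequality holds because $\sigma\gtrsim1$ on $B$.

Multiply by $g(x)^{-d}$ and integrate in $x$. Since $g$ is $\kappa$-Lipschitz, for $c\in\{1,L\}$ and every $y$ we have
$$\int_{\{x:\ \operatorname{dist}(x,y)\le cg(x)\}}g(x)^{-d}\,d\omega(x)\sim1 .$$
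Fubini's theorem gives $\int|z|_\sigma^2\lesssim\|z\|_\phi^2+\int z^2\,d\nu$. None of the constants depends on $\kappa$. ∎
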